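# A Two-Query Proof of Convergence for Monte Carlo Query Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model of a black-box AI (BBAI) system can be trusted only if the learner does not permanently neglect part of the system's behavior. Bramblett et al. (2025) give such a guarantee for Monte Carlo Query Synthesis (MCQS): with optimal query synthesis and a positive revisitation bonus, the learned capability model converges almost surely to the true one on all reachable transitions. We give a short proof that compares two fixed queries. A query aimed at a neglected state-capability pair keeps a reward bounded away from zero, while any query asked infinitely often has reward tending to zero. The only external result used is the strong law of large numbers. We also show that count-based restarts extend the guarantee beyond the query horizon, and determine exactly when effect probabilities can be pooled across states.

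## 1 Introduction

We study why active querying recovers the capabilities of a BBAI. The MCQS algorithm of Bramblett et al. (2025) maintains a pessimistic and an optimistic model of the agent. It rewards a query for separating these models and for revisiting rarely tried state-capability pairs. Their main theorem states that the learned model converges almost surely in variational distance. The difficulty is coverage: MCQS plans in its own imperfect models, so one must rule out that it stops testing some reachable pair.

The original proof, the only one we know of, passes through four lemmas (their Lemmas 2–5). These compute the reward on tried pairs, show that a mispredicted pair is eventually targeted, divide prediction errors into four types, and show that each error shrinks with positive probability. The final argument iterates these statements.

We keep one idea from their Lemma 3: a neglected pair retains its bonus while other bonuses decay. The simplification is to apply the law of large numbers first, to whole queries as well as to pairs. What remains is a deterministic comparison of two queries on a single run. It needs no classification of errors, no measure of progress, and no iteration of positive-probability events. It also supplies a step that their Lemma 3 leaves open, namely that the *predicted* probability of reaching the neglected pair stays away from zero as the models change.

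This paper contributes: (1) a self-contained two-query proof of the convergence theorem (Sec. 4, Appendix A.1); (2) an extension to paths of any length under count-based restarts (Appendix A.2); and (3) a necessary and sufficient condition for convergence with pooled estimates (Appendix A.3). The first does not depend on the other two.

## 2 Formal Framework

A finite vocabulary $V$ determines a finite set $S$ of symbolic states, each a set of ground atoms. The agent has a finite set $C$ of capabilities, any of which may be requested in any state. We call $z=(s,c)\in S\times C$ a *pair*. The *effect* of a transition from $s$ to $s'$ is $\langle s'\setminus s,\ s\setminus s'\rangle$.

### 2.1 Capability Learning Problem

A capability model $h^\dagger$ consists of rules that attach distributions over effects to conditions over $V$. We need only its predictions $\Pr_{h^\dagger}(s'\mid z)$.

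Suppose the true model $h^{\dagger\star}$ is *expressible over* $V$. Then, given everything that has happened so far, executing $c$ in an environment state represented by $s$ produces a symbolic successor with law
$$P(\cdot\mid s,c):=\Pr\nolimits_{h^{\dagger\star}}(\cdot\mid s,c).$$
A *path of length* $k$ *from* $s_1$ is a sequence of pairs $z_t=(s_t,c_t)$, $1\le t\le k$, with $P(s_{t+1}\mid z_t)>0$ for all $t<k$.

The learning objective is the variational distance over the set $T$ of reachable transitions (Def. 2):
$$\mathrm{VD}(h^\dagger,h^{\dagger\star})=\frac1{|T|}\sum_{(z,s')\in T}\bigl|\Pr\nolimits_{h^\dagger}(s'\mid z)-P(s'\mid z)\bigr|.$$

## 3 Monte Carlo Query Synthesis

This section recalls MCQS in the form analyzed by Bramblett et al. Each iteration chooses a start state, synthesizes a query, runs it one or more times, and records the resulting transitions. The loop runs indefinitely. If capabilities are discovered along the way, $C$ denotes the final set, which is reached after finitely many iterations.

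### 3.1 Pessimistic and Optimistic Models

Let $N_i(z)$ count the executions of $z$ in the first $i$ iterations. If $N_i(z)>0$, we say that $z$ has been *tried*, and write $P_i(s'\mid z)$ for the fraction of these executions that led to $s'$. This is the maximum-likelihood estimate used in the original proof. Proposition 2 treats the alternative of pooling across states.

The pessimistic model $h^\dagger_\land$ admits only observed transitions, while the optimistic model $h^\dagger_\lor$ also extrapolates to untried pairs. We use one feature of their construction:

> **(M)** At a tried pair $z$, both models predict $P_i(\cdot\mid z)$, whose support is the set of successors observed at $z$.

The learned model $h^\dagger_i$ is the pessimistic model after iteration $i$.

### 3.2 Query Synthesis and Execution

Queries have a fixed finite horizon $H\ge1$. Formally:

**Definition 1.** A *query* consists of a symbolic start state and a deterministic policy that executes between $1$ and $H$ capabilities. The policy may be a fixed capability sequence, or it may react to the symbolic states seen during the execution.

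There are finitely many queries. MCQS evaluates a query by simulating it in both current models. Step $t$ earns a disagreement reward plus a revisitation bonus:
$$r_t=d_t+\xi\sum_z\frac{\mu_t(z)}{1+N_i(z)}.\tag{1}$$
Here $\mu_t(z)$ is the predicted probability of executing $z$ at step $t$, averaged over the two models. The term $d_t\ge0$ is a distance between the two predicted state distributions after step $t$, and is zero when they coincide.

The reward $R_i(q)$ of a query $q$ may be the largest step reward (as in the exact variant of MCQS), the sum of the step rewards (as in the sampled variant), or the last one. We use only that it lies between the last step reward and the sum. As in the original theorem, tree search is assumed optimal:

> **(A1)** The query asked in iteration $i+1$ maximizes $R_i$ among the queries with the chosen start state.

Start states may be chosen by any rule based on the past, possibly at random. Reachability is relative to these states. Formally:

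**Definition 2.** A *recurring start* is a state at which infinitely many iterations begin. A pair is *reachable* if it lies on a path of length at most $H$ from a recurring start. A transition $(z,s')$ is *reachable* if $z$ is reachable and $P(s'\mid z)>0$.

With a fixed start state, these are the pairs that some query executes with positive probability, which is the notion used in the original proof. For any start rule, all sufficiently late iterations begin at recurring starts. Hence, almost surely, *only reachable pairs are executed infinitely often*.

## 4 Results

All results assume expressibility and A1, and their proofs appear in Appendix A. The first is the main theorem of Bramblett et al. (2025, Theorem 1).

**Theorem 1.** *Suppose that the true model $h^{\dagger\star}$ of the capabilities $C$ is expressible over $V$ and that $\xi>0$. Then, almost surely, MCQS executes every reachable pair infinitely often, and $\mathrm{VD}(h^\dagger_i,h^{\dagger\star})\to0$ over all reachable transitions.*

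We next remove the horizon from Def. 2. The restart rule of MCQS (their Appendix E.4) draws an observed state $s$ with probability proportional to $n_{\max}+1-n(s)$. Here $n(s)$ counts the executions made in $s$, and $n_{\max}$ is the largest such count.

**Proposition 1.** *Let $\xi>0$. On almost every run that uses this restart rule infinitely often, every pair on a path of any length from an observed state is reachable.*

Finally, their model construction groups together the states that have the same set of observed effects under a capability. It can be read as *pooling* the samples of each group into one estimate of the effect probabilities. Call $h^{\dagger\star}$ *homogeneous* if any two reachable pairs with the same capability and the same set of possible effects give those effects the same probabilities.

**Proposition 2.** *Let $\xi>0$ and suppose that MCQS uses pooled estimates. On almost every run, $\mathrm{VD}(h^\dagger_i,h^{\dagger\star})\to0$ if and only if $h^{\dagger\star}$ is homogeneous.*

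Under the pooled reading, our proof therefore gives convergence in every case where it holds.

## 5 Related Work

The closest work is Bramblett et al. (2025), to whom the algorithm, Theorem 1, and the contrast between persistent and decaying bonuses are due. Verma, Karia, and Srivastava (2023) prove convergence for capability models with conjunctive preconditions as the number of executions per query grows. Research on active learning of Markov decision processes obtains convergence from fair sampling (Tappler et al. 2019; Shijubo, Waga, and Suenaga 2023). In contrast, coverage here must be derived from reward maximization.

Our remaining ingredients are familiar from reinforcement learning and verification. Arguments about the states and actions visited infinitely often appear in Singh et al. (2000) and Brázdil et al. (2014). Planning through well-estimated states to a poorly sampled one is the exploration mechanism of Kearns and Singh (2002), and our choice of path is an asymptotic form of it. Kolter and Ng (2009) study a bonus proportional to $1/(1+N)$. Lemma 1 below is a standard form of optional skipping (Doob 1936). Our contribution is the arrangement of these ideas into a short and complete proof for MCQS.

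## 6 Conclusions and Future Work

We showed that MCQS converges because a query asked infinitely often exhausts its own reward, and so cannot keep beating a query aimed at a neglected pair. The proof never uses what the optimistic model predicts at untried pairs. Quantifying how much those predictions speed up learning is a natural next step.

## References

Bramblett, D.; Karia, R.; Ciotinga, A.; Verma, P.; Choi, Y.; and Srivastava, S. 2025. Autonomous Assessment of Generalizability of AI Agent Capabilities. arXiv:2512.16733.

Brázdil, T.; Chatterjee, K.; Chmelík, M.; Forejt, V.; Křetínský, J.; Kwiatkowska, M.; Parker, D.; and Ujma, M. 2014. Verification of Markov Decision Processes Using Learning Algorithms. In *ATVA*. arXiv:1402.2967.

Doob, J. L. 1936. Note on Probability. *Annals of Mathematics* 37: 363–367.

Kearns, M.; and Singh, S. 2002. Near-Optimal Reinforcement Learning in Polynomial Time. *Machine Learning* 49: 209–232.

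Kolter, J. Z.; and Ng, A. Y. 2009. Near-Bayesian Exploration in Polynomial Time. In *ICML*, 513–520.

Shijubo, J.; Waga, M.; and Suenaga, K. 2023. Probabilistic Black-Box Checking via Active MDP Learning. arXiv:2308.07930.

Singh, S.; Jaakkola, T.; Littman, M. L.; and Szepesvári, C. 2000. Convergence Results for Single-Step On-Policy Reinforcement-Learning Algorithms. *Machine Learning* 38: 287–308.

Tappler, M.; Aichernig, B. K.; Bacci, G.; Eichlseder, M.; and Larsen, K. G. 2019. L\*-Based Learning of Markov Decision Processes (Extended Version). arXiv:1906.12239.

Verma, P.; Karia, R.; and Srivastava, S. 2023. Autonomous Capability Assessment of Sequential Decision-Making Systems in Stochastic Settings. In *NeurIPS*. arXiv:2306.04806.

## A Formal Proofs

We first record the form of the strong law that we need.

**Lemma 1.** *Suppose that an experiment with finitely many outcomes is performed at times chosen on the basis of the past, and that each outcome has law $p$ given the past. Almost surely, if the experiment is performed infinitely often, its outcome frequencies converge to $p$.*

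*Proof.* If the list of outcomes is finite, extend it with independent draws from $p$. Given the earlier entries, each entry has law $p$, whether it is real or appended. The list is therefore i.i.d., and the strong law of large numbers applies. ∎

### A.1 Convergence by Comparing Two Queries

**Theorem 1 (restated).** *If $h^{\dagger\star}$ is expressible over $V$ and $\xi>0$, then almost surely every reachable pair is executed infinitely often and $\mathrm{VD}(h^\dagger_i,h^{\dagger\star})\to0$.*

*Proof.* Apply Lemma 1 to each pair, whose outcome is a successor state, and to each query, whose outcome is a trajectory with law determined by $P$. There are finitely many of both. So, almost surely, all these conclusions hold and no transition of probability zero occurs. Fix such a run.

Call $z$ *saturated* if $N_i(z)\to\infty$. By the choice of the run,
$$P_i(\cdot\mid z)\to P(\cdot\mid z)\quad\text{for every saturated }z.\tag{2}$$
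Since VD is a finite average, it suffices to show that every reachable pair is saturated.

Suppose not. Take a path of length at most $H$ from a recurring start $s_1$ to an unsaturated pair, and cut it at its *first* unsaturated pair. This gives a path $z_1,\dots,z_k$ in which only $z_k$ is unsaturated. Consider two queries from $s_1$:

- $q$ executes the capabilities $c_1,\dots,c_k$ of this path.
- $q'$ is a query asked infinitely often. One exists because $s_1$ recurs and there are finitely many queries.

*The reward of $q$ stays away from zero.* For large $i$, the pairs $z_1,\dots,z_{k-1}$ have been tried. By (M), the bonus at step $k$ gives
$$R_i(q)\ \ge\ \xi\,\frac{\prod_{t<k}P_i(s_{t+1}\mid z_t)}{1+N_i(z_k)}.\tag{3}$$
The numerator has a positive limit by (2), and the denominator is bounded.

*The reward of $q'$ tends to zero.* Let $Z$ be the set of pairs on the trajectories that $q'$ produces with positive probability under $P$. By the choice of the run, each such trajectory occurs infinitely often, so every pair in $Z$ is saturated. Once all of $Z$ has been tried, (M) shows that the two models agree on $Z$ and predict only possible successors there. Step by step, their simulations of $q'$ therefore coincide and stay on these trajectories. Thus every $d_t$ is zero and every $\mu_t$ is supported on $Z$, so
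$$R_i(q')\ \le\ \frac{\xi H}{1+\min_{z\in Z}N_i(z)}\ \longrightarrow\ 0.\tag{4}$$

Hence $R_i(q')<R_i(q)$ for all large $i$. By A1, $q'$ is asked only finitely often, a contradiction. ∎

### A.2 Reachability Under Count-Based Restarts

We now show that restarts carry the guarantee along paths of any length.

*Proof of Proposition 1.* A least-visited observed state has the largest weight. Whatever the past, a draw therefore selects such a state with probability at least $1/|S|$. The probability that $m$ given consecutive draws all occur and fail to do so is at most $(1-1/|S|)^m$. So, almost surely, if there are infinitely many draws then infinitely many succeed.

Each success raises the count of a least-visited observed state. Since $S$ is finite, $n(s)\to\infty$ for every observed $s$.

For each observed $s$, some pair $(s,c)$ is thus executed infinitely often, and is therefore reachable. Changing the last capability of a path to it shows that every pair at $s$ is reachable. By Theorem 1 and (2), every possible successor of these pairs is eventually observed. The claim follows by induction along the path. ∎

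### A.3 Convergence With Pooled Estimates

Finally, we let $P_i$ denote the pooled estimate and check what the proof of Theorem 1 requires of it.

*Proof of Proposition 2.* That proof uses the estimate only through (M) and (2). Property (M) still holds, because the states in a group have the same observed effects.

Suppose $h^{\dagger\star}$ is homogeneous. The sets of observed effects, and hence the groups, are eventually constant. Consider the final group of a saturated pair. Its saturated members are reachable and have displayed all their possible effects, so they share one true effect distribution. The frequencies of each converge to this distribution by Lemma 1, and the other members contribute boundedly many samples. The pooled estimate is a count-weighted average of the members' frequencies, so it has the same limit. This gives (2), and hence convergence.

Conversely, suppose $\mathrm{VD}\to0$. Then every reachable pair eventually displays all its possible effects. Two reachable pairs with the same capability and the same possible effects are then in one group and share one estimate. This estimate converges to the true effect distribution of each, so the two distributions are equal. ∎

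Expressibility does not imply homogeneity. For example, a capability may add an atom $b$ with probability $1/3$ in state $\emptyset$ and $2/3$ in state $\{a\}$, and otherwise change nothing. If both pairs are reachable, pooled estimates cannot converge to the true model.

## B Variants of the Algorithm

The comparison in Appendix A.1 also covers the following variations.

**Varying $\xi$ and approximate search.** Both (3) and (4) are proportional to $\xi$. Hence $R_i(q')/R_i(q)\to0$ even if $\xi$ takes a different positive value in each iteration. For the same reason, A1 can be weakened to attaining a fixed positive fraction of the optimal reward.

**Bonus as diverted mass.** The bonus may be implemented by diverting a fraction $\xi/(1+N_i(z))$ of the simulated mass at each step to a distinguishing outcome. This inserts factors $1-\xi/(1+N_i(z_t))$, $t<k$, into (3), and these tend to $1$. The total mass diverted under $q'$ tends to $0$, so its reward still vanishes.

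**Stationary policies.** If queries are restricted to maps $S\to C$, with the maximum or the sum as reward, choose a shortest path from $s_1$ to an unsaturated pair. Its states are distinct, so some stationary policy follows it and satisfies (3).

## C Limitations

Like the original theorem, our results are asymptotic and concern MCQS without early stopping. They assume that the symbolic state determines the law of the successor. They do not show that tree search with a fixed budget satisfies A1.
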